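# Moderate deviations in subsampling: a corrected expansion with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertail, Gamst and Politis (2001) stated a tail expansion for the subsampling distribution of the mean of a stationary $m$-dependent sequence with three moments, at points $x_n=O(b^{1/6})$, where $b$ is the block size. The expansion is false as printed. Under the same hypotheses, we give a short self-contained proof of a corrected expansion, which has a bias term of order $x_n^2\varphi(x_n)/\sqrt b$ and one additional tail term. The additional term can be deleted if $x_n$ is bounded or if a one-sided Linnik condition holds. For i.i.d. data, that condition is necessary to cover all admissible $b$ and $x_n$. In either case, if the skewness is nonzero, we recover the printed expansion with one of its error terms removed.

*Key words and phrases.* Subsampling, moderate deviations, $m$-dependence, smoothing inequality.

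## 1. Introduction

Consider observations $\underline X_n=(X_1,\dots,X_n)$ from a strictly stationary $m$-dependent real sequence with mean $\theta$. Write $\bar X_n$ for their average and $K_n(x,P)=P\{\sqrt n(\bar X_n-\theta)\le x\}$. Politis and Romano [10] estimate this distribution function by

$$
K_b(x,\underline X_n)=q^{-1}\sum_{i=1}^q 1\{\sqrt b(\bar X_{b,i}-\bar X_n)\le x\},
$$

where $\bar X_{b,i}$ is the average of $X_i,\dots,X_{i+b-1}$ and $q=n-b+1$. We work under the hypotheses of Bertail, Gamst and Politis [1]:

$$
E|X_1|^3<\infty,\qquad \sum_{k=-m}^m\operatorname{Cov}(X_0,X_k)=1,\tag{1.1}
$$

$$
b\to\infty,\qquad b=o(n),\qquad x_n>0\text{ nondecreasing},\qquad x_n=O(b^{1/6}).\tag{1.2}
$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\gamma$ be the skewness of $X_1$. The main theorem of [1], Theorem 2.3 there, asserts that for every $\delta\in(0,1)$,

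$$
\begin{aligned}
K_b(x_n,\underline X_n)=K_n(x_n,P)&+O\Big(\frac{\varphi(x_n)}{x_n}\big(e^{x_n^3\gamma/(6\sqrt b)}-1\big)\Big)+O_P\Big(\sqrt{\frac bn\frac{\varphi(x_n)}{x_n}}\Big)\\
&+O_P\Big(\sqrt{\frac bn}\Big(x_n+\sqrt{\ln\frac nb}\Big)\varphi(x_n)^{1-\delta}\Big).
\end{aligned}\tag{1.3}
$$

**This statement is false in that generality**, for two reasons (Proposition 2.7). First, three moments do not suffice. For i.i.d. data, (1.3) can hold for all sequences (1.2) only if

$$
E\exp\big(s\sqrt{(X_1-\theta)_+}\big)<\infty\quad\text{for every }s>0.\tag{1.4}
$$

This is a one-sided condition of Linnik's type [7], weaker than the existence of an exponential moment. Second, the first error term in (1.3) vanishes when $\gamma=0$, but the bias need not.

Theorem 2.4 repairs both defects assuming only (1.1) and (1.2). If in addition (1.4) holds or $x_n$ is bounded, it reads

$$
K_b(x_n,\underline X_n)=K_n(x_n,P)+O\Big(\frac{x_n^2\varphi(x_n)}{\sqrt b}\Big)+O_P\Big(\sqrt{\frac bn\frac{\varphi(x_n)}{x_n}}\Big).\tag{1.5}
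$$

For $\gamma\ne0$, this is (1.3) without its last term.

The difficulty in such an expansion is a Cramér-type estimate for $m$-dependent sums, which [1] takes from Heinrich [4], [5]. Under exponential moments, Liu and Zhang [8] obtain such estimates by Stein's method and a recursion. Cai, Zhang and Zhang [2] combine these tools with a change of measure. For functions of i.i.d. innovations, Jirak [6] uses a change of measure, Heinrich's factorization and the three-lines theorem. These papers treat much more general dependence.

Here we prove the estimate from scratch, using one induction and one smoothing inequality. There is no change of measure, saddle point, cumulant bound or Stein equation, and no Berry–Esseen theorem is invoked. The estimate holds at all thresholds at once, so monotonicity disposes of the estimated mean. This replaces the separate analysis in [1, Theorem 2.2] and removes both the logarithm and $\delta$.

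The ingredients have known sources. Lemma 2.1 is a stripped-down form of Heinrich's factorization [4], with an induction on ratios like that in the Lovász local lemma. Lemma 2.2 is Esseen's smoothing argument in the one-sided form of Ganelius [3], applied with an exponential weight as in Tenenbaum's effective Ikehara theorem [12]; see also [11]. Truncation at a level depending on $x$ is classical. The monotonicity argument comes from [10], and the variance bound behind (2.8) is Lemma 2.1 of [1], which we reprove. Our contribution is the short route through these ideas, the corrected statement and the counterexamples.

## 2. Moderate deviations of the subsampling distribution

Without loss of generality, $\theta=0$ and $m\ge1$. Put

$$
S_k=X_1+\dots+X_k,\qquad p_k(y)=P\{S_k>y\sqrt k\},\qquad \bar\Phi=1-\Phi.
$$

By (1.1), $ES_k^2=k+O(1)$. We begin with the expectation of a product of 1-dependent factors close to one.

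**Lemma 2.1.** *Let $\xi_1,\dots,\xi_N$ be 1-dependent complex random variables with $E|\xi_j|^2\le\varepsilon^2$ and $|E\xi_j|\le\varepsilon^2$, where $\varepsilon\le1/8$. Put $\xi_0=0$. Then, with an absolute implied constant,*

$$
E\prod_{j=1}^N(1+\xi_j)=\exp\Big\{\sum_{j=1}^N\big(E\xi_j+E\xi_j\xi_{j-1}\big)+O(N\varepsilon^3)\Big\}.
$$

*Proof.* Let $c_{j,r}=E\,\xi_j\xi_{j-1}\cdots\xi_{j-r+1}$. The factors with odd index are independent, as are those with even index. The Cauchy–Schwarz inequality therefore gives $|c_{j,r}|\le\varepsilon^r$, and shows that all products below are integrable.

Let $\Pi_j=\prod_{i\le j}(1+\xi_i)$, with $\Pi_0=\Pi_{-1}=1$. Repeated use of $\Pi_i=\Pi_{i-1}+\xi_i\Pi_{i-1}$ gives

$$
\Pi_j=\Pi_{j-1}+\sum_{r=1}^j\xi_j\cdots\xi_{j-r+1}\,\Pi_{j-r-1}.
$$

The $r$th summand skips the index $j-r$, so its expectation is $c_{j,r}E\Pi_{j-r-1}$. Thus the ratios $g_j=E\Pi_j/E\Pi_{j-1}$ satisfy $g_0=1$ and

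$$
g_j=1+\sum_{r=1}^j\frac{c_{j,r}}{g_{j-1}\cdots g_{j-r}}.\tag{2.1}
$$

By induction, they are well defined and $|g_j-1|\le4\varepsilon\le1/2$. Indeed, if this holds below $j$, the $r$th term in (2.1) has modulus at most $(2\varepsilon)^r$.

The terms with $r\ge3$ consequently total $O(\varepsilon^3)$. Those with $r=1,2$ have numerators $O(\varepsilon^2)$ and denominators $1+O(\varepsilon)$. Hence $g_j=\exp\{c_{j,1}+c_{j,2}+O(\varepsilon^3)\}$. Multiply over $j$. $\square$

The second lemma reads off tail probabilities from the Laplace transform on a vertical segment.

**Lemma 2.2.** *Let $W$ be a real random variable that is bounded above, let $x>0$, and let $\Lambda\ge48x$. Then*

$$
\sup_y e^{xy}\big|P\{W>y\}-\bar\Phi(y)\big|\le\int_{-\Lambda}^{\Lambda}\frac{\big|Ee^{(x+it)W}-e^{(x+it)^2/2}\big|}{|x+it|}\,dt+\frac{48e^{x^2/2}}{\Lambda}.
$$

*Proof.* The function $D(y)=e^{xy}(P\{W>y\}-\bar\Phi(y))$ is bounded and integrable. Let $\Delta=\sup|D|$. By Fubini's theorem,

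$$
\hat D(t)=\int e^{ity}D(y)\,dy=\frac{Ee^{(x+it)W}-e^{(x+it)^2/2}}{x+it}.
$$

Since $P\{W>y\}$ is nonincreasing and $e^{xy}\varphi(y)\le e^{x^2/2}$, the product rule gives

$$
D(y+v)-D(y)\le Lv\quad(v\ge0),\qquad\text{where }L=x\Delta+e^{x^2/2}.\tag{2.2}
$$

Let $V$ have the Fejér density $(1-\cos\Lambda v)/(\pi\Lambda v^2)$, whose Fourier transform is $(1-|t|/\Lambda)_+$. Fourier inversion gives, for all $y$,

$$
|ED(y+V)|\le I:=\frac1{2\pi}\int_{-\Lambda}^\Lambda|\hat D(t)|\,dt.
$$

With $d=6/\Lambda$, we have $\alpha:=P\{|V|>d\}\le4/(\pi\Lambda d)<1/4$. On $\{|V|\le d\}$, (2.2) gives

$$
D(y+d+V)-2dL\le D(y)\le D(y-d+V)+2dL.
$$

Integrating over this event yields $(1-\alpha)|D(y)|\le I+\alpha\Delta+2dL$. Therefore

$$
\Delta\le2I+4dL\le2I+\Delta/2+24e^{x^2/2}/\Lambda,
$$

which proves the lemma. $\square$

Now fix $a,B>0$. Below, $C$ and $c$ denote positive constants depending only on $a$, $B$, $m$ and the law of the sequence.

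**Proposition 2.3.** *Assume (1.1). For all large $k$, all $a\le x\le Bk^{1/6}$ and all real $y$,*

$$
|p_k(y)-\bar\Phi(y)|\le C\,\frac{x^2\varphi(x)}{\sqrt k}\,e^{x|x-y|}+kP\{X_1>\sqrt k/x\}.\tag{2.3}
$$

*The last term can be deleted if (1.4) holds. It can also be deleted if $x$ stays in a bounded interval, on which $C$ may then depend.*

*Proof.* Let $\lambda=x/\sqrt k$, which tends to zero uniformly in $x$. Put $u=\lambda^{-2}$ if (1.4) holds, and $u=\lambda^{-1}$ otherwise. Split $S_k$ into consecutive sums $Y_1,\dots,Y_N$ of $m$ terms each, the last possibly shorter. These sums are 1-dependent. Put $Y_0=0$ and

$$
Y_j'=Y_j1\{Y_j\le mu\},\qquad W=k^{-1/2}\sum_jY_j',\qquad U_j=|Y_j|\,e^{\lambda(Y_j')_+}.
$$

Then $EU_j^3\le C$. For $u=\lambda^{-1}$, the exponent in $U_j$ is at most $m$. For $u=\lambda^{-2}$, it is at most $\sqrt{m(Y_j)_+}$, and $Y_j$ inherits (1.4) because it is at most $m$ times its largest summand.

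For $\operatorname{Re}z=\lambda$, the variables $\xi_j=e^{zY_j'}-1$ satisfy

$$
|\xi_j|\le|z|U_j,\qquad|\xi_j-zY_j|\le|z|^2U_j^2,\qquad\big|\xi_j-zY_j-\tfrac12z^2Y_j^2\big|\le2|z|^3U_j^3.
$$

If $Y_j\le mu$, this is Taylor's formula. If $Y_j>mu$, it holds because $\xi_j=0$ and $|zY_j|\ge1$. Since $EY_j=0$, Hölder's inequality gives

$$
E\xi_j=\tfrac12z^2EY_j^2+O(|z|^3),\qquad E\xi_j\xi_{j-1}=z^2EY_jY_{j-1}+O(|z|^3).
$$

For sufficiently small $|z|$, Lemma 2.1 applies with $\varepsilon=C|z|$ and yields

$$
Ee^{z\sqrt kW}=\exp\{\tfrac12z^2ES_k^2+O(k|z|^3)\}.
$$

Take $z=w/\sqrt k$, where $w=x+it$ and $|t|\le\Lambda=c\sqrt k$. Recall that $ES_k^2=k+O(1)$, $|w|\ge a$ and $x^3\le B^3\sqrt k$. For $c$ small enough, we obtain

$$
Ee^{wW}=e^{w^2/2+R},\qquad|R|\le C|w|^3/\sqrt k\le C+t^2/4.
$$

As $|e^R-1|\le|R|e^{|R|}$, the integrand in Lemma 2.2 is at most $Ck^{-1/2}(x^2+t^2)e^{x^2/2-t^2/4}$. Also $\Lambda\ge48x$ for large $k$. Hence

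$$
|P\{W>y\}-\bar\Phi(y)|\le Cx^2k^{-1/2}e^{x^2/2-xy}\le C\,\frac{x^2\varphi(x)}{\sqrt k}\,e^{x|x-y|}.
$$

Finally, $P\{W\ne S_k/\sqrt k\}\le kP\{X_1>u\}$ and $u\ge\sqrt k/x$. This proves (2.3).

For bounded $x$, Markov's inequality bounds $kP\{X_1>u\}$ by $x^3E|X_1|^3/\sqrt k$. Under (1.4), with $s=B^3$, it gives

$$
kP\{X_1>k/x^2\}\le Cke^{-B^3\sqrt k/x}\le Cke^{-B^2k^{1/3}}\le C\varphi(x)/\sqrt k.
$$

In both cases the first term of (2.3) absorbs the truncation error. $\square$

We can now prove the corrected form of (1.3).

**Theorem 2.4.** *Let $\{X_t\}$ be strictly stationary and $m$-dependent, and assume (1.1) and (1.2). Then*

$$
K_b(x_n,\underline X_n)=K_n(x_n,P)+O\Big(\frac{x_n^2\varphi(x_n)}{\sqrt b}\Big)+O_P\Big(\sqrt{\frac bn\frac{\varphi(x_n)}{x_n}}\Big)+O_P(\tau_n),\tag{2.4}
$$

*where*

$$
\tau_n=bP\{X_1-\theta>\sqrt b/x_n\}+nP\{X_1-\theta>\sqrt n/x_n\}.
$$

*If (1.4) holds or $x_n$ is bounded, the last term can be deleted; that is, (1.5) holds.*

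*Proof.* Choose $a,B$ with $a\le x_n\le Bb^{1/6}$. Abbreviate $x=x_n$, $p=p_b$ and

$$
\rho=\sqrt{b/n},\qquad\beta=x^2\varphi(x)/\sqrt b,\qquad\sigma=\rho\sqrt{\varphi(x)/x}.
$$

Put $\tau=0$ in the two special cases, and $\tau=\tau_n$ otherwise. The function

$$
H(y)=q^{-1}\sum_{i=1}^q1\{\sqrt b\,\bar X_{b,i}>y\}
$$

is nonincreasing and has mean $p(y)$. Moreover,

$$
1-K_b(x,\underline X_n)=H(x+\sqrt b\,\bar X_n).\tag{2.5}
$$

Fix $M\ge1$, put $h=M\rho$, and take $n$ so large that $h\le1$. No constant $C$ below depends on $M$. By Chebyshev's inequality, with probability at least $1-C/M^2$,

$$
H(x+h)\le1-K_b(x,\underline X_n)\le H(x-h).\tag{2.6}
$$

Let $y=x\pm h$ and $r=M\sigma+\tau$. We have $\varphi\le\varphi(x)e^x$ on $[x-1,x+1]$, as well as $e^{xh}\le1+xhe^x$ and $x\beta\le B^3\varphi(x)$. Proposition 2.3 therefore gives

$$
|p(y)-\bar\Phi(x)|\le C\beta+Ch\varphi(x)e^x+\tau\le C\beta+Cr,\tag{2.7}
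$$

where the last step uses the boundedness of $e^x\sqrt{x\varphi(x)}$. In particular, $p(y)\le C\max\{\varphi(x)/x,\,r\}$.

At any threshold $y$, each indicator in $H(y)$ has variance at most $p(y)$, and two of them are independent when their indices differ by at least $b+m$. Thus $\operatorname{Var}H(y)\le2(b+m)p(y)/q$, and

$$
E|H(y)-p(y)|\le\min\{C\rho\sqrt{p(y)},\,2p(y)\}.\tag{2.8}
$$

For $y=x\pm h$, use the first bound if $r\le\varphi(x)/x$ and the second otherwise. Either way, $E|H(y)-p(y)|\le Cr$. By Markov's inequality, (2.6) and (2.7), with probability at least $1-C/M$,

$$
|K_b(x,\underline X_n)-\Phi(x)|\le C\beta+CMr\le C\beta+CM^2(\sigma+\tau).
$$

Proposition 2.3 with $k=n$ and $y=x$ gives $|K_n(x,P)-\Phi(x)|\le C\beta+\tau$. Since $M$ is arbitrary, the theorem follows. $\square$

**Remark 1.** Let $\tilde K_b(x,\underline X_n)=1-H(x)$ be the estimator centered at the true mean. On the event (2.6), it differs from $K_b(x,\underline X_n)$ by at most $H(x-h)-H(x+h)$. The first inequality in (2.7) bounds the mean of this difference. Hence, in the setting and notation of the proof,

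$$
K_b(x,\underline X_n)-\tilde K_b(x,\underline X_n)=O_P\big(\beta+\tau+\rho\,\varphi(x)^{1-\delta}\big)\qquad(0<\delta<1).
$$

This is a corrected form of [1, Theorem 2.2]. The example at the end of the paper shows that $\beta$ cannot be dropped.

The next two corollaries return to the statements of [1].

**Corollary 2.5.** *Assume (1.1) and (1.2), and suppose that (1.4) holds or $x_n$ is bounded.*

*(i) If $\gamma\ne0$, then (1.3) holds, even without its last term.*

*(ii) If $n=O(b^2)$, or if $x_n\ge\sqrt{2\ln(n/b)}$, then for any value of $\gamma$,*

$$
K_b(x_n,\underline X_n)=K_n(x_n,P)+O_P\Big(\sqrt{\frac bn\frac{\varphi(x_n)}{x_n}}\Big).
$$

*Proof.* For (i), $v=x_n^3/\sqrt b$ is bounded, so $v=O(|e^{\gamma v/6}-1|)$. For (ii), the ratio $\beta/\sigma=x_n^{5/2}\varphi(x_n)^{1/2}\sqrt n/b$ is clearly bounded if $n=O(b^2)$. Under the other hypothesis it is at most $x_n^{5/2}/\sqrt b$, which tends to zero. $\square$

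Taking $x_n$ constant in Theorem 2.4 removes the logarithm from [1, Corollary 2.4].

**Corollary 2.6.** *Assume (1.1), $b\to\infty$ and $b=o(n)$. For fixed $x>0$,*

$$
K_b(x,\underline X_n)=K_n(x,P)+O(b^{-1/2})+O_P(\sqrt{b/n}).
$$

It remains to show that (1.3) needed correcting. Nothing above depends on what follows.

**Proposition 2.7.** *Let $b=\lfloor\ln n\rfloor$ and $x_n=Bb^{1/6}$.*

*(i) Suppose the $X_t$ are i.i.d. and satisfy (1.1). If (1.3) or (1.5) holds for every $B>0$, then (1.4) holds.*

*(ii) There is a bounded stationary 2-dependent sequence satisfying (1.1), with $\gamma=0$, such that for $B=1$,*

$$
\frac{K_n(x_n,P)-K_b(x_n,\underline X_n)}{x_n^2\varphi(x_n)/\sqrt b}
$$

*converges in probability to a nonzero constant. For this sequence (1.3) fails, and the bias term in (1.5) has the exact order.*

*Proof.* Write $x=x_n$ and $\eta=n^{-1/3}$. Here $\varphi(x)=n^{-o(1)}$, while all the $O_P$ terms in (1.3) and (1.5) are $o_P(\eta)$. Proposition 2.3, applied with $k=n$, with $1$ in place of $x$ and with $y=x_n$, gives $K_n(x,P)=\Phi(x)+o(\eta)$. Since $\sqrt b\,\bar X_n=o_P(\eta)$, (2.5) and (2.8) give

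$$
p_b(x+\eta)-o_P(\eta)\le1-K_b(x,\underline X_n)\le p_b(x-\eta)+o_P(\eta).\tag{2.9}
$$

(i) We use the classical argument of one large summand. Either expansion, combined with (2.9), implies $p_b(x+1)=O(\varphi(x))$. By independence,

$$
p_b(x+1)\ge P\{X_1>(x+1)\sqrt b\}\,P\{S_{b-1}\ge0\},
$$

and the last factor tends to $1/2$. Hence $P\{X_1>2Bb^{2/3}\}=O(e^{-B^2b^{1/3}/2})$ as $b$ runs through the integers. By monotonicity, $P\{X_1>u\}=O(e^{-B^{3/2}\sqrt u/3})$ as $u\to\infty$. Since $B$ is arbitrary, (1.4) follows.

(ii) Take bounded i.i.d. variables $\zeta_t$ with mean $0$, variance $1$ and third moment $\kappa\ne0$. Put

$$
X_t=\frac{\zeta_t+\zeta_{t-1}-2^{1/3}\zeta_{t-2}}{2-2^{1/3}}.
$$

Then (1.1) holds, $\gamma=0$, and $S_b-(\zeta_1+\dots+\zeta_b)$ is uniformly bounded. Cramér's theorem [9, Chapter VIII] states that, for such $\zeta_t$ and $0\le y=O(b^{1/6})$,

$$
P\{\zeta_1+\dots+\zeta_b>y\sqrt b\}\sim\bar\Phi(y)\,e^{\kappa y^3/(6\sqrt b)}.
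$$

Shifts of order $\eta+b^{-1/2}$ are $o(1/x)$, so $p_b(x\pm\eta)\sim e^{\kappa/6}\bar\Phi(x)$. Also $\bar\Phi(x)\sim\varphi(x)/x=x^2\varphi(x)/\sqrt b$. By (2.9), the ratio in the statement converges in probability to $e^{\kappa/6}-1$. In contrast, (1.3) would make its numerator $o_P(\eta)$, and the ratio would tend to zero. $\square$

We close with an example in which (1.3) fails at a fixed point. Let the $X_t$ be independent fair signs, so that $\gamma=0$, and take $x_n=1$ and $b=4\lfloor\ln n\rfloor^2$. Block sums are integers and $b\bar X_n\to0$ in probability. Thus, with probability tending to one, blocks with sum exactly $\sqrt b$ are counted in $K_b(1,\underline X_n)$ if and only if $\bar X_n\ge0$. By (2.8),

$$
K_b(1,\underline X_n)=K_b(1,P)-P\{S_b=\sqrt b\}\,1\{\bar X_n<0\}+O_P(\sqrt{b/n}),
$$

whereas $\tilde K_b(1,\underline X_n)=K_b(1,P)+O_P(\sqrt{b/n})$. Now $P\{S_b=\sqrt b\}\sim2\varphi(1)/\sqrt b$ and $P\{\bar X_n<0\}\to1/2$. The estimator therefore has a random jump of order $b^{-1/2}$. Theorems 2.2 and 2.3 of [1], as printed, allow only $O_P(\sqrt{(b/n)\ln(n/b)})$, which is of smaller order.

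## References

[1] Bertail, P., Gamst, A. and Politis, D. N. (2001), Moderate deviations in subsampling distribution estimation, *Proc. Amer. Math. Soc.*, 129, 551–557.

[2] Cai, Z.-J., Zhang, J.-D. and Zhang, Z.-S. (2026), A sharper Cramér-type moderate deviation bound under local dependence, arXiv:2612.39049.

[3] Ganelius, T. (1971), *Tauberian Remainder Theorems*, Lecture Notes in Mathematics 232, Springer, Berlin.

[4] Heinrich, L. (1982), A method for the derivation of limit theorems for sums of $m$-dependent random variables, *Z. Wahrsch. verw. Geb.*, 60, 501–515.

[5] Heinrich, L. (1984), Non-uniform estimates and asymptotic expansions of the remainder in the central limit theorem for $m$-dependent random variables, *Math. Nachr.*, 115, 7–20.

[6] Jirak, M. (2026), Optimal Cramér-type moderate deviation principles, optimal transport and weak dependence, arXiv:2612.02925.

[7] Linnik, Yu. V. (1961–62), Limit theorems for sums of independent variables taking into account large deviations, I–III, *Theory Probab. Appl.*, vols. 6 and 7.

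[8] Liu, S.-H. and Zhang, Z.-S. (2021), Cramér-type moderate deviations under local dependence, arXiv:2112.10946.

[9] Petrov, V. V. (1975), *Sums of Independent Random Variables*, Springer, Berlin.

[10] Politis, D. N. and Romano, J. P. (1994), Large sample confidence regions based on subsamples under minimal assumptions, *Ann. Statist.*, 22, 2031–2050.

[11] Révész, Sz. Gy. and de Roton, A. (2012), Generalization of the effective Wiener–Ikehara theorem, arXiv:1210.2284.

[12] Tenenbaum, G. (1995), *Introduction to Analytic and Probabilistic Number Theory*, Cambridge University Press, Chapter II.7.
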